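# The exact regularity of optimal laser paths in additive manufacturing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the laser path optimization problem for the heat equation studied by Hmede, Paquet and Wachsmuth, in which the path is confined to a compact planar set with $C^3$ boundary. They proved that locally optimal paths lie in $H^2$ and left the case of stationary points open. Under their standing assumptions, we show that every stationary path lies in $H^{9/4}$ and that its Lagrange multiplier lies in $H^{1/4}$. Both exponents are optimal in every admissible geometry. In fact, for a residual set of initial temperatures in $L^2$, no stationary path has more than $9/4$ derivatives in $L^2$. For initial temperatures in $H^\sigma$, $0\le\sigma<1/2$, the optimal exponent is $9/4+\sigma/2$. Smooth data do not give $H^{5/2}$: for suitable weights and a polynomial target, the unique global minimizer satisfies the second-order sufficient condition and has a discontinuous acceleration. For a disc on a rectangular powder bed, suitable weights and a $C^\infty$ target, the discontinuities accumulate at every point of a set of times of positive measure.

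## 1. Introduction

In powder bed fusion, a laser spot travels over a thin layer of powder and melts one cross section of the part to be built. Steep temperature gradients leave residual stresses, so it is natural to select the trajectory of the spot by optimal control [1, 3]. We consider the model analysed by Hmede, Paquet and Wachsmuth [9]. The layer is a domain $\Omega\subset\mathbb R^3$ with flat top $\Gamma_1$, lateral surface $\Gamma_2$ and bottom $\Gamma_3$. The cross section is a compact set $\Gamma_S\subset\Gamma_1$. One minimizes

$$
\begin{aligned}
\hat J_r(\gamma,\tau)={}&\frac{\lambda_Q}{2r}\int_{(\tau-r)/2}^{(\tau+r)/2}\!\int_\Omega|y-y_Q|^2+\frac{\lambda_\Omega}{2r}\int_{\tau-r}^{\tau}\!\int_\Omega|y-y_\Omega|^2\\
&+\frac12\int_0^T\!\!\int_\Omega|\nabla y|^2+\frac{\lambda_\gamma}{2}\int_0^T|\gamma'|^2+\beta_T\tau
\end{aligned}\tag{1.1}
$$

over treatment times $\tau\in[3r,T]$ and paths $\gamma\in H^1(0,T;\mathbb R^2)$ with values in $\Gamma_S$. The temperature $y$ solves the heat equation with initial value $y_0$, Robin boundary conditions, and a Gaussian heat flux on $\Gamma_1$ centred at $\gamma(t)$.

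Besides no-gap second-order conditions, it is proved in [9] that local minimizers have $H^2$ trajectories and $L^2$ multipliers. Section 7 of that paper asks whether the trajectories of stationary points are also in $H^2$. Our purpose is to answer this question and to determine how far the regularity result can be improved.

On the positive side, every stationary path belongs to $H^{9/4}$. It belongs to $H^{9/4+\sigma/2}$ if $y_0\in H^\sigma(\Omega)$ with $0\le\sigma<1/2$ (Theorem 3.3). Three results limit any further improvement.

- For a residual set of $y_0\in H^\sigma(\Omega)$, *every* stationary path has exactly this Sobolev exponent, whatever the cross section, the targets and the weights (Theorem 4.2). The cause is the thermal gradient term in (1.1), which copies the initial layer of the temperature into the adjoint state.
- In every admissible geometry, with regular initial and boundary temperatures, there are weights $\lambda_\gamma,\beta_T$ and an open set of targets $y_Q$ for which the optimal acceleration jumps. Thus $H^{5/2}$ fails even for polynomial data. The same construction shows that our exponent for the multiplier is optimal (Theorem 6.1).
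- For a disc on a rectangular bed, suitable weights and a $C^\infty$ target make the jumps accumulate at every point of a prescribed compact nowhere dense subset of $(r,2r)$ (Theorem 6.2). Thus $H^{5/2}$ regularity need not even hold near almost every time.

In the last two results, the path is the unique global minimizer and the Hessian of the Lagrangian with respect to the path is coercive. The weights and targets there are chosen for the purpose, and we do not claim that they are typical of applications.

Several of the ideas are classical. Bounding the multiplier by the normal force goes back to Lewy and Stampacchia [10]. For constrained curves with local Lagrangians, and for constraint maps, bounds on second derivatives can be found in [5, 6, 8, 11]. An argument of this kind already gives $H^2$ regularity of stationary paths. The threshold $5/2$ is familiar from the scalar obstacle problem with regular data, see Brezis and Kinderlehrer [4]. Irregular contact sets for smooth obstacles appear in Schaeffer [12] and in Alexander, Berg and Bishop [2]. These results do not determine the regularity for (1.1). Here the force is not a datum: it depends on the whole path through the state and adjoint equations, and it inherits singularities from the initial temperature and from the path itself.

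The remaining sections are arranged in the following way. Section 2 fixes the setting and gives the parabolic estimates. Section 3 contains the regularity theorem, and Section 4 the matching lower bound. In Section 5 we construct data with a unique global minimizer, and in Section 6 we use them to produce jumps. The appendix states an open problem.

## 2. Problem setting and preliminaries

### 2.1. Standing assumptions

The assumptions are those of [9]. The domain $\Omega$ is bounded and Lipschitz. The sets $\Gamma_1,\Gamma_2,\Gamma_3$ are disjoint and relatively open in $\Gamma=\partial\Omega$, and their closures cover $\Gamma$. We have $\Gamma_1\subset\{x_3=0\}\equiv\mathbb R^2$, and $\Omega$ lies below $\Gamma_1$. The non-empty compact set $\Gamma_S\subset\Gamma_1$ equals $\{g\le0\}$, where $g\in C^3(\mathbb R^2)$ and $\nabla g\neq0$ on $\{g=0\}$. All constants are positive, except that $\beta_T\ge0$, and $3r<T$.

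We put $H=L^2(\Omega)$ and $V=H^1(\Omega)$, and abbreviate $H^s(0,T;X)$ to $H^s(X)$. The data satisfy
$$y_0\in H,\qquad y_B\in L^2(L^2(\Gamma_3)),\qquad y_Q,y_\Omega\in C([0,T];H).$$

Define $A_0,A\colon V\to V^*$ by
$$\langle A_0u,v\rangle=\int_\Omega\nabla u\cdot\nabla v,\qquad\langle Au,v\rangle=\kappa\langle A_0u,v\rangle+h\int_\Gamma uv.$$
Elements of $H$ and of $L^2(\Gamma)$ are regarded as elements of $V^*$. With $\varrho=\rho c$ and $G(x)=\frac{2\alpha P}{\pi R^2}e^{-2|x|^2/R^2}$, the state equation is
$$\varrho y'+Ay=b_\gamma:=G(\cdot-\gamma(t))\mathbf 1_{\Gamma_1}+hy_B\mathbf 1_{\Gamma_3},\qquad y(0)=y_0.\tag{2.1}$$
Solutions are understood in $L^2(V)\cap H^1(V^*)$.

Throughout, $B\subset\mathbb R^2$ is a closed disc centred at the origin and containing $\Gamma_1$. We also fix an open disc $D\subset\Gamma_1$ and $d>0$ with $\Omega\cap(D\times(-d,d))=D\times(-d,0)$.

### 2.2. Known results on the optimal control problem

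The following facts are taken from [9, Sections 2 and 5]. A global minimizer exists. The adjoint state solves
$$-\varrho p'+Ap=A_0y+\tfrac{\lambda_Q}{r}\mathbf 1_{[\frac{\tau-r}2,\frac{\tau+r}2]}(y-y_Q)+\tfrac{\lambda_\Omega}{r}\mathbf 1_{[\tau-r,\tau]}(y-y_\Omega),\quad p(T)=0.\tag{2.2}$$
We introduce the operator $K$ and the force $F$ by
$$(Kv)(x)=\int_{\Gamma_1}G(x'-x)v(x')\,dS(x'),\qquad F(t)=\nabla(Kp(t))(\gamma(t)).$$
The operator $K$ is bounded from $L^2(\Gamma)$ to $C_b^j(\mathbb R^2)$ for every $j$. The functional $\hat J_r(\cdot,\tau)$ is of class $C^2$, with
$$D_\gamma\hat J_r(\gamma,\tau)v=\int_0^T(\lambda_\gamma\gamma'\cdot v'+F\cdot v)\,dt.$$
By [9, (2.20)], $D_\tau\hat J_r-\beta_T$ is bounded uniformly in $(\gamma,\tau)$ and for targets in bounded sets.

A feasible pair $(\gamma,\tau)$ is *stationary* if $D_\tau\hat J_r(\gamma,\tau)(\tau'-\tau)\ge0$ for all $\tau'\in[3r,T]$, and there is a non-negative measure $\lambda$ on $[0,T]$, concentrated on $Z=\{t:g(\gamma(t))=0\}$, such that
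$$\int_0^T(\lambda_\gamma\gamma'\cdot v'+F\cdot v)\,dt+\int_{[0,T]}\nabla g(\gamma)\cdot v\,d\lambda=0\quad\forall v\in H^1(0,T;\mathbb R^2).\tag{2.3}$$
The multiplier $\lambda$ is unique, and local minimizers are stationary.

**Definition 2.1.** We call $(\bar\gamma,3r)$, with multiplier $\bar\lambda$, a *nondegenerate optimum* if it is the only global minimizer, if $D_\tau\hat J_r(\bar\gamma,3r)>0$, and if the Hessian at $\bar\gamma$ of
$$L(\gamma)=\hat J_r(\gamma,3r)+\int g(\gamma)\,d\bar\lambda$$
is coercive on $H^1(0,T;\mathbb R^2)$.

At such a point, all critical directions have vanishing $\tau$-component. Hence the sufficient condition of [9, Theorem 6.1] holds whenever the data have the differentiability in time required there.

### 2.3. Results concerning the state and the adjoint state

From now on, $\sigma$ and $s_\sigma$ are related by
$$s_\sigma=\tfrac14+\tfrac\sigma2.$$

**Lemma 2.2.** (a) *Let $0\le\sigma<1$ and $s=s_\sigma$. The solution of $\varrho u'+Au=\ell+b+f$, $u(0)=u_0$, satisfies*
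$$
\begin{aligned}
&\|u\|_{H^{s-1/4}(V)}+\|u\|_{H^s(L^2(\Gamma))}\\
&\quad\le C\big(\|u_0\|_{H^\sigma(\Omega)}+\|\ell\|_{H^{s-1/4}(V^*)}+\|b\|_{H^{(s-1/2)_+}(L^2(\Gamma))}+\|f\|_{L^2(H)}\big).
\end{aligned}
$$

(b) *If $\varrho u'+Au=\ell$ on an open interval $O$, then for $O'\Subset O$ and $j\in\mathbb N$,*
$$\|u\|_{H^j(O';V)}\le C\big(\|u\|_{L^2(O;V)}+\|\ell\|_{H^j(O;V^*)}\big).$$

*Both statements also hold backward in time.*

*Proof.* Put $\langle\xi\rangle=1+|\xi|$ and $\|v\|_\xi^2=\|v\|_V^2+|\xi|\|v\|_H^2$. The trace inequality $\|v\|_{L^2(\Gamma)}^2\le C\|v\|_H\|v\|_V$ [7, Theorem 1.5.1.10] gives
$$\langle\xi\rangle^{1/2}\|v\|_H+\langle\xi\rangle^{1/4}\|v\|_{L^2(\Gamma)}\le C\|v\|_\xi.$$
For (a), it therefore suffices to bound $\int\langle\xi\rangle^{\sigma}\|\hat u(\xi)\|_\xi^2\,d\xi$, where $\hat u$ is the Fourier transform of some extension of $u$ to $\mathbb R$.

Suppose first that $u_0=0$. We extend the sources by zero, which is a bounded operation because their orders are below $1/2$, and solve on $\mathbb R$. Since $A$ is symmetric and coercive, testing the transformed equation with $\hat u$ yields
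$$\|\hat u\|_\xi\le C\big(\|\hat\ell\|_{V^*}+\langle\xi\rangle^{-1/4}\|\hat b\|_{L^2(\Gamma)}+\langle\xi\rangle^{-1/2}\|\hat f\|_H\big).\tag{2.4}$$
Multiplication by $\langle\xi\rangle^{s-1/4}$ gives the bound.

Suppose next that the sources vanish. Let $(v_j)$ be an orthonormal basis of $H$ with $Av_j=\varrho\mu_jv_j$, and write $u_0=\sum c_jv_j$. For the extension $\sum c_je^{-\mu_j|t|}v_j$, the integral is at most
$$C\sum_jc_j^2\int_{\mathbb R}\frac{\langle\xi\rangle^\sigma(\mu_j+|\xi|)\mu_j^2}{(\mu_j^2+\xi^2)^2}\,d\xi\le C\sum_j\mu_j^\sigma c_j^2\le C\|u_0\|^2_{H^\sigma(\Omega)},$$
because $[H,V]_\sigma=H^\sigma(\Omega)$.

For (b), apply (2.4) to $\zeta u$, where $\zeta$ is a cut-off function in time. The additional source $\varrho\zeta'u$ has values in $H$. Hence each application gains half a derivative, until the order $j$ is reached. ∎

We shall often use (a) with $s=5/8$, in which case $u|_\Gamma\in C([0,T];L^2(\Gamma))$.

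**Corollary 2.3.** *Let $(\gamma,\tau)$ be feasible. If $y_0\in H^\sigma(\Omega)$ with $0\le\sigma\le1/2$, then $F\in H^{s_\sigma}(0,T;\mathbb R^2)$. This remains true for $1/2<\sigma<1$ if $y_B\in H^{s_\sigma-1/2}(L^2(\Gamma_3))$. In all cases, $F\in H^{1/2}(\varepsilon,T;\mathbb R^2)$ for every $\varepsilon>0$.*

*Proof.* The Gaussian source lies in $H^1(L^2(\Gamma_1))$. Applying Lemma 2.2(a) to (2.1) and then to (2.2) gives $p\in H^{s_\sigma}(L^2(\Gamma))$. The force is the pairing of $p$ with $-\nabla G(\cdot-\gamma(t))$, which is of class $H^1$ in time. This pairing preserves $L^2$ and $H^1$, hence also $H^{s_\sigma}$. For the last claim, use that $y(\varepsilon)\in V$ for almost every $\varepsilon$. ∎

Let $\mathcal E$ be the linear span of the eigenfunctions of $A$.

**Lemma 2.4.** *Both $K(C_c^\infty(D))$ and $K(\mathcal E)$ are dense in $C^2(B)$.*

*Proof.* A functional on $C^2(B)$ annihilating the first space defines a compactly supported distribution $\Lambda$ with $\Lambda*G=0$ on $D$. The function $\Lambda*G$ is real analytic, so it vanishes on $\mathbb R^2$. Since $\hat G$ has no zeros, $\Lambda=0$. The second claim follows because $\mathcal E$ is dense in $V$ and every element of $C_c^\infty(D)$ is the trace of a function in $V$. ∎

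## 3. Higher regularity of the trajectories for stationary points

We begin with the scalar obstacle problem. Given $q\in L^1(a,b)$, it asks for $u\in H^1(a,b)$ and a measure $m$ on $[a,b]$ with
$$u\ge0,\quad m\ge0,\quad\int u\,dm=0,\quad\int_a^b(u'\varphi'+q\varphi)\,dt=\int\varphi\,dm\quad\forall\varphi\in H^1(a,b).\tag{3.1}$$

**Lemma 3.1.** *Let $(u,m)$ solve (3.1) and put $Z=\{u=0\}$. Then $u\in W^{2,1}(a,b)$, $u'=0$ on $Z\cup\{a,b\}$, $m=q\mathbf 1_Z$ and $u''=q-m$. Moreover,*
$$\int_Iq\,dt=0\quad\text{for every component } I \text{ of }[a,b]\setminus Z.\tag{3.2}$$

*Proof.* Put $v(t)=\int_a^tq-m([a,t])$ and $v(a-)=0$. By (3.1), $v(b)=0$ and $u'=v$ almost everywhere. At $t\in Z$ the function $u$ has a minimum, so $v(t-)\le0\le v(t)$. On the other hand, $v(t)-v(t-)=-m(\{t\})\le0$. Hence $m$ has no atoms, and $v=0$ on $Z\cup\{a,b\}$.

If a compact interval $I$ meets $Z$, let $a'$ and $b'$ be the first and last points of $I\cap Z$. Then
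$$m(I)=m([a',b'])=\int_{a'}^{b'}q\le\int_I|q|.$$
Thus $m$ and $v$ are absolutely continuous. Since $v'=q-m$ vanishes almost everywhere on $\{v=0\}$, we get $m=q\mathbf 1_Z$. Finally, $v$ vanishes at both ends of each component, which gives (3.2). ∎

Multiplication by the indicator of an arbitrary closed set destroys fractional regularity. The cancellation (3.2) prevents this. We write $f\in B^{1/2}_{2,\infty}(a,b)$ if $f\in L^2(a,b)$ and $\int_a^{b-\delta}|f(t+\delta)-f(t)|^2dt=O(\delta)$.

**Lemma 3.2.** *Let $q\in H^s(a,b)$, and let $O$ be a union of disjoint open intervals $I_j\subset(a,b)$ with $\int_{I_j}q=0$ for all but finitely many $j$. If $0<s<1/2$, then $q\mathbf 1_O\in H^s(a,b)$. If $1/2<s<1$, then $q\mathbf 1_O\in L^\infty\cap B^{1/2}_{2,\infty}(a,b)$.*

*Proof.* Put $f=q\mathbf 1_O$ and $[q]_I^2=\iint_{I\times I}|q(t)-q(t')|^2|t-t'|^{-1-2s}\,dt\,dt'$. Then $\sum_j[q]_{I_j}^2<\infty$. When $t$ and $t'$ are not in a common $I_j$, we use $|f(t)-f(t')|^2\le2|f(t)|^2+2|f(t')|^2$.

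For $s<1/2$, this gives
$$[f]^2_{(a,b)}\le\sum_j[q]^2_{I_j}+\frac4s\sum_j\int_{I_j}\frac{|q(t)|^2}{\operatorname{dist}(t,\partial I_j)^{2s}}\,dt.$$
On the unit interval, Hardy's inequality [7, Theorem 1.4.4.4] bounds the last integral by $C\|q\|_{H^s}^2$. If $q$ has mean zero, Poincaré's inequality improves this to $C[q]^2$, and the resulting estimate is invariant under scaling. Hence every term is finite, and all but finitely many are at most $C[q]_{I_j}^2$.

For $s>1/2$, the function $q$ is continuous, and $\sup_{I_j}|q|^2\le C|I_j|^{2s-1}[q]^2_{I_j}$ whenever its mean over $I_j$ vanishes. Thus $\sum_j\sup_{I_j}|q|^2<\infty$, and
$$\int_a^{b-\delta}|f(t+\delta)-f(t)|^2dt\le\int_a^{b-\delta}|q(t+\delta)-q(t)|^2dt+4\delta\sum_j\sup_{I_j}|q|^2=O(\delta).\qquad∎$$

**Theorem 3.3.** *Let $(\gamma,\tau)$ be a stationary point with multiplier $\lambda$. Then $\gamma\in H^2(0,T;\mathbb R^2)$, $\gamma'(0)=\gamma'(T)=0$, and*
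$$\lambda_\gamma\gamma''=F+\lambda\nabla g(\gamma),\qquad\lambda=\frac{q}{|\nabla g(\gamma)|^2}\ \text{ on }Z,\tag{3.3}$$
*where $q=-\nabla g(\gamma)\cdot F-\lambda_\gamma\nabla^2g(\gamma)[\gamma',\gamma']$. Furthermore:*

(i) *If $y_0\in H^\sigma(\Omega)$ with $0\le\sigma<1/2$, then $\gamma\in H^{9/4+\sigma/2}$ and $\lambda\in H^{1/4+\sigma/2}$. In particular, $\gamma\in H^{9/4}$ and $\lambda\in H^{1/4}$ under the standing assumptions alone.*

(ii) *On each interval $(\varepsilon,T)$ with $\varepsilon>0$, we have $\gamma'',\lambda\in H^s$ for all $s<1/2$.*

(iii) *If $y_0\in H^{1/2+\varepsilon}(\Omega)$ and $y_B\in H^\varepsilon(L^2(\Gamma_3))$ for some $\varepsilon>0$, then $\gamma'',\lambda\in L^\infty\cap B^{1/2}_{2,\infty}(0,T)$.*

*Proof.* We have $q\in L^1(0,T)$. Testing (2.3) with $v=\varphi\nabla g(\gamma)$ shows that
$$u=-\lambda_\gamma g(\gamma),\qquad m=|\nabla g(\gamma)|^2\lambda\tag{3.4}$$
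solve (3.1). By Lemma 3.1,
$$\lambda=k(\gamma)\,q\mathbf 1_Z,\qquad k:=(|\nabla g|^2+g^2)^{-1}\in C^2(\mathbb R^2).$$
So $\lambda\in L^1$, and (2.3) gives $\gamma\in W^{2,1}$, (3.3) and the boundary conditions. In particular $\gamma'$ is bounded. Therefore $q$, $\lambda$ and $\gamma''$ are in $L^2$.

As $g\in C^3$, we now have $\nabla^2g(\gamma)[\gamma',\gamma']\in H^1$. Hence $q$ has the regularity that Corollary 2.3 gives for $F$. By (3.2), Lemma 3.2 applies to $q-q\mathbf 1_Z$. In case (ii), the only possible exceptional interval is the one cut by $\varepsilon$. Multiplication by the Lipschitz functions $k(\gamma)$ and $\nabla g(\gamma)$ preserves all the spaces involved, so (i)–(iii) follow from (3.3). ∎

Since $H^{s_\sigma}\hookrightarrow L^{4/(1-2\sigma)}$, part (i) implies
$$\gamma\in W^{2,4/(1-2\sigma)},\qquad|\gamma'(t)|=o(t^{3/4+\sigma/2})\quad(t\to0).\tag{3.5}$$

## 4. Optimality of the exponent for generic initial temperatures

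Let $y^0$ and $p^0$ solve
$$\varrho(y^0)'+Ay^0=0,\quad y^0(0)=y_0,\qquad-\varrho(p^0)'+Ap^0=A_0y^0,\quad p^0(T)=0.$$
They depend linearly on $y_0$ and do not depend on the control. Since $y-y^0$ has zero initial value, two applications of Lemma 2.2(a) give
$$p-p^0\in H^{1/2}(L^2(\Gamma)).\tag{4.1}$$

Fix $\eta\in C_c^\infty(-d,d)$ with $\eta=1$ near $0$. For $\psi\in C_c^\infty(D)$ and an even function $Y_0\in L^2(\mathbb R)$, put
$$[\psi,Y_0](x)=\psi(x_1,x_2)\eta(x_3)Y_0(x_3).$$
Let $Y(x_3,t)$ solve $\varrho\partial_tY=\kappa\partial_3^2Y$ on $\mathbb R$ with initial value $Y_0$.

**Lemma 4.1.** *If $y_0=[\psi,Y_0]$, then*
$$\Big\|p^0|_\Gamma-\frac{Y(0,\cdot)}{2\kappa}\psi\Big\|_{C([0,T];L^2(\Gamma))}\le C_\psi\|Y_0\|_{L^2(\mathbb R)}.$$

*Proof.* In this proof, "bounded" means bounded by $C_\psi\|Y_0\|_{L^2}$. Put $z(t)=[\psi,Y(\cdot,t)]$. Since $Y$ is even in $x_3$, the normal derivative of $z$ vanishes on $\Gamma$. The function
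$$f:=\varrho\partial_tz-\kappa\Delta z=-\kappa\big(Y\Delta(\psi\eta)+2\psi\eta'\partial_3Y\big)$$
is bounded in $L^2(H)$. From $\varrho z'+\kappa A_0z=f$ we obtain
$$\varrho z'+Az=f+hz|_\Gamma,\qquad-\varrho z'+Az=2\kappa A_0z-f+hz|_\Gamma.$$
The trace $z|_\Gamma$ is bounded in $L^2(L^2(\Gamma))$. By the first identity and Lemma 2.2(a) with $s=1/4$, it is bounded in $H^{1/4}(L^2(\Gamma))$.

The difference $y^0-z$ has zero initial value and source $-f-hz|_\Gamma$. By Lemma 2.2(a) with $s=5/8$, it is bounded in $H^{3/8}(V)$. Finally, $\tilde z=p^0-z/(2\kappa)$ solves
$$-\varrho\tilde z'+A\tilde z=A_0(y^0-z)+\frac{f-hz|_\Gamma}{2\kappa},\qquad\tilde z(T)=-\frac{z(T)}{2\kappa},$$
and $z(T)$ is bounded in $V$. The same lemma bounds $\tilde z$ in $H^{5/8}(L^2(\Gamma))$. ∎

For $0\le\sigma<1/2$, $s=s_\sigma$ and $0<\delta\le1$, we use the profiles
$$Y_0^\delta(x_3)=\delta^{s-1/2}\exp\Big(-\frac{\varrho x_3^2}{4\kappa\delta}\Big).$$
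Their norms in $L^2$ and $H^1$ are $O(\delta^{\sigma/2})$ and $O(\delta^{(\sigma-1)/2})$, and $Y^\delta(0,t)=\delta^s(\delta+t)^{-1/2}$. Consequently,
$$\|Y_0^\delta\|_{L^2}+\|[\psi,Y_0^\delta]\|_{H^\sigma(\Omega)}\le C_\psi,\qquad Y^\delta(0,t)\ge\tfrac12\delta^{s-1/2}\quad(0\le t\le\delta).\tag{4.2}$$

The next theorem shows that the little $o$ in (3.5) cannot be replaced by any rate. Its proof uses the classical condensation of singularities.

**Theorem 4.2.** *Let $0\le\sigma<1/2$, and let $\omega\colon(0,T]\to(0,\infty)$ tend to $0$ at $0$. There is a dense $G_\delta$ set $\mathcal Y\subset H^\sigma(\Omega)$, independent of $\Gamma_S$, $r$, $y_B$, the targets and the weights, with the following property. If $y_0\in\mathcal Y$, every stationary point satisfies*
$$\limsup_{t\to0}\frac{|\gamma'(t)|}{t^{3/4+\sigma/2}\,\omega(t)}=\infty.\tag{4.3}$$
*Moreover, $\gamma\notin H^{\beta}$ for $\beta>9/4+\sigma/2$, and $\gamma\notin W^{2,\beta}$ for $\beta>4/(1-2\sigma)$.*

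*Proof.* Put $s=s_\sigma<1/2$. Enlarging $\omega$, we may assume that $\omega(t)\ge1/\log(e+1/t)$.

*First step: the set $\mathcal Y$.* For $\mathbf e\in\{\pm\mathbf e_1,\pm\mathbf e_2\}$, define
$$M_{\delta,\mathbf e}(y_0)=\min\Big\{\int_0^\delta\nu\cdot\nabla(Kp^0(t))(x)\,dt:\ x\in B,\ |\nu|=1,\ \nu\cdot\mathbf e\ge\tfrac12\Big\}.$$
This is a continuous function of $y_0$. Hence, for $j\in\mathbb N$, the set
$$\mathcal O_{j,\mathbf e}=\{y_0\in H^\sigma(\Omega):\ M_{\delta,\mathbf e}(y_0)>j\delta^{s+1/2}\omega(\delta)\text{ for some }\delta\in(0,T/j)\}$$
is open.

To see that it is dense, let $y_0\in V$ and $\varepsilon>0$. By Lemma 2.2(a), the corresponding $p^0$ lies in $C([0,T];L^2(\Gamma))$. By Lemma 2.4, there is $\psi\in C_c^\infty(D)$ with $|\nabla K\psi-\mathbf e|\le1/4$ on $B$. Lemma 4.1 and (4.2) give
$$M_{\delta,\mathbf e}\big(y_0+\varepsilon[\psi,Y_0^\delta]\big)\ge\frac{\varepsilon}{16\kappa}\delta^{s+1/2}-C\delta.$$
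For small $\delta$, this exceeds $j\delta^{s+1/2}\omega(\delta)$. The perturbation has norm at most $C_\psi\varepsilon$, and $V$ is dense in $H^\sigma(\Omega)$. So $\mathcal O_{j,\mathbf e}$ is dense. By Baire's theorem, $\mathcal Y=\bigcap_{j,\mathbf e}\mathcal O_{j,\mathbf e}$ is a dense $G_\delta$ set.

*Second step: the constraint cannot cancel the singular force.* Let $y_0\in\mathcal Y$ and let $(\gamma,\tau)$ be stationary. If $g(\gamma(0))=0$, let $\nu$ be the unit vector in the direction of $\nabla g(\gamma(0))$. Otherwise, let $\nu$ be any unit vector. In both cases, $\lambda\,\nu\cdot\nabla g(\gamma)\ge0$ near $t=0$. We integrate (3.3) and use $|\gamma(t)-\gamma(0)|\le Ct$. For small $\delta$, this gives
$$
\begin{aligned}
\lambda_\gamma\,\nu\cdot\gamma'(\delta)\ge{}&\int_0^\delta\nu\cdot\nabla(Kp^0(t))(\gamma(0))\,dt\\
&-C\int_0^\delta\big(t\|p^0\|_{L^2(\Gamma)}+\|p-p^0\|_{L^2(\Gamma)}\big)\,dt.
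\end{aligned}
$$
By (4.1) and Sobolev's embedding, the last integral is $O(\delta^{1-\varepsilon})$ for every $\varepsilon>0$. It is therefore $o(\delta^{s+1/2}\omega(\delta))$. Choose $\mathbf e$ with $\nu\cdot\mathbf e\ge1/2$. The first integral is at least $M_{\delta,\mathbf e}(y_0)$, and (4.3) follows.

*Third step: the Sobolev exponents.* If $\gamma\in W^{2,\beta}$ with $\beta>4/(1-2\sigma)$, then $|\gamma'(t)|\le Ct^{1-1/\beta}$ and $1-1/\beta>s+1/2$. This contradicts (4.3) for the enlarged $\omega$. Every Sobolev space $H^{\beta'}$ with $\beta'>2+s$ embeds into such a space $W^{2,\beta}$. ∎

## 5. Construction of nondegenerate optima

### 5.1. A stable jump in the scalar problem

Let $q\in C([a,b])$ with $\int_a^bq>0$. Then (3.1) is the optimality system for minimizing the convex functional $\int(\frac12u'^2+qu)$, which is coercive on $\{u\ge0\}$. Two minimizers differ by a constant, and this constant is zero because $\int q>0$. So (3.1) has exactly one solution. It has a zero, since $m\ne0$, and $|u''|\le|q|$. By compactness and uniqueness, $u\in C^1([a,b])$ depends continuously on $q\in C([a,b])$.

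**Lemma 5.1.** *Let $a<t_0<t_1<t_2\le b$, and let $q_*\in C([a,b])$ satisfy*
$$q_*>0\text{ on }[a,t_1),\quad q_*<0\text{ on }(t_1,t_2),\quad q_*\ge0\text{ on }[t_2,b],\quad\int_{t_0}^{t_2}q_*>0.\tag{5.1}$$
*There is $\varepsilon>0$ with the following property. Let $q\in L^1(a,b)$ be continuous on $[t_0,b]$, with $q\ge q_*-\varepsilon$ on $[a,t_0]$ and $|q-q_*|\le\varepsilon$ on $[t_0,b]$. Then, for any solution of (3.1), there is $t_*\in(t_0,t_1)$ such that $u=0$ on $[a,t_*]$, $u>0$ immediately to the right of $t_*$, and $q(t_*)>0$. In particular, $m$ and $u''$ jump at $t_*$.*

*Proof.* Consider data $q_j$ and solutions $u_j$ corresponding to $\varepsilon_j\to0$. It suffices to prove the conclusion for large $j$.

Let $\hat t=(t_1+t_2)/2$. On a fixed neighbourhood of $\hat t$ we have $u_j''\le q_j<0$, so $u_j(\hat t)>0$. Let $a_j<b_j$ be the endpoints of the component of $\{u_j>0\}$ containing $\hat t$. If $a_j\le t_0$, then
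$$\int_{a_j}^{b_j}q_j\ge\int_{t_0}^{t_2}q_*-\varepsilon_j(b-a)>0,$$
which contradicts (3.2). Hence $a_j>t_0$, $u_j(a_j)=u_j'(a_j)=0$, and
$$0<u_j(\hat t)=\int_{a_j}^{\hat t}(\hat t-t)q_j(t)\,dt.$$
In particular, $a_j$ stays outside the above neighbourhood. Every cluster point $a'$ of $(a_j)$ thus satisfies $a'<\hat t$ and $\int_{a'}^{\hat t}(\hat t-t)q_*\,dt\ge0$. This forces $a'<t_1$.

It follows that $q_j>0$ on $[a,a_j]$ for large $j$. By (3.2), this interval contains no component of $\{u_j>0\}$. We take $t_*=a_j$. ∎

### 5.2. Choice of the target and of the weights

Fix $x_0\in\partial\Gamma_S$. After multiplying $g$ by a positive constant, $n=\nabla g(x_0)$ is a unit vector. There are $\varphi_1\in\mathcal E$ and an eigenfunction $\varphi_2$, say $A\varphi_2=\varrho\mu\varphi_2$, such that the functions $w_i=K\varphi_i$ satisfy
$$\nabla w_1(x_0)=-n,\qquad\nabla^2(w_1+g)\ge I\ \text{ on }B,\qquad n\cdot\nabla w_2(x_0)=-1.\tag{5.2}$$
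Indeed, by Lemma 2.4 we may approximate $|x-x_0|^2-g(x)$ in $C^2(B)$ by elements of $K(\mathcal E)$. We then correct the gradient at $x_0$, using two fixed elements whose gradients there are independent. The same lemma shows that $n\cdot\nabla K\varphi(x_0)$ cannot vanish for all eigenfunctions $\varphi$.

Call $(\chi,\theta)\in C^\infty([0,T])^2$ *admissible* if $\chi$ and $\theta'-\mu\theta$ have compact support in $(r,2r)$ and $\theta(T)=0$. For such a pair, put
$$p_*=\chi\varphi_1+\theta\varphi_2,\qquad f_*=-\varrho p_*'+Ap_*.$$
Then $f_*$ is smooth in time, has compact support in $(r,2r)$, and takes values in a finite-dimensional subspace of $\mathcal E$. For $N\in\mathbb N$, we choose
$$\lambda_\gamma=N^2,\qquad y_Q=-\frac{Nr}{\lambda_Q}f_*+\tilde y_Q,\qquad\|\tilde y_Q\|_{C([0,T];H)}\le1.\tag{5.3}$$
We take $\beta_T$ so large that $D_\tau\hat J_r\ge1$ everywhere, for all these $\tilde y_Q$. All other data stay fixed.

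Every stationary point now has $\tau=3r$, and the first time window in (1.1) is $[r,2r]$. Let $\tilde p$ and $\tilde F$ be the adjoint state and the force for the target $\tilde y_Q$. Let $\Phi(\gamma)$ be the sum of the first three terms of (1.1) for this target. Then $p=Np_*+\tilde p$, and therefore
$$F=N\big(\chi\nabla w_1(\gamma)+\theta\nabla w_2(\gamma)\big)+\tilde F,\tag{5.4}$$
$$\hat J_r(\gamma,3r)=\frac{N^2}2\|\gamma'\|_{L^2}^2+N\int_0^T\big(\chi w_1(\gamma)+\theta w_2(\gamma)\big)dt+\Phi(\gamma)+\text{const}.\tag{5.5}$$
Since $G$ and its derivatives are bounded, the energy estimate for the heat equation gives
$$|\Phi(\gamma)|+\|\tilde F\|_{L^2}\le C,\qquad|D^2\Phi(\gamma)[v,v]|\le C\|v\|_\infty^2,\tag{5.6}$$
with $C$ independent of $\gamma$, $N$ and $\tilde y_Q$.

**Proposition 5.2.** *Let $(\chi,\theta_N)$ be admissible pairs with $M=\int_0^T\chi>0$, $\sup_N\|\theta_N\|_\infty<\infty$ and $\int_0^T\theta_N\to0$. Choose the data as in (5.3), where $\tilde y_Q$ may depend on $N$.*

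(a) *The paths of all global minimizers converge to the constant path $x_0$ in $H^1$ as $N\to\infty$.*

(b) *Let $(\gamma_N,3r)$ be stationary points with $\gamma_N\to x_0$ uniformly. Then their multipliers satisfy $N^{-1}\|\lambda_N\|_{L^1}\to M$, and $(\gamma_N,3r)$ is a nondegenerate optimum for large $N$.*

*Proof.* (a) Let $\gamma_N$ be globally optimal. Comparison with the constant path gives
$$\frac N2\|\gamma_N'\|^2_{L^2}+\int_0^T\big(\chi w_1(\gamma_N)+\theta_Nw_2(\gamma_N)\big)dt\le Mw_1(x_0)+o(1).$$
Hence $\|\gamma_N'\|_{L^2}\to0$, and then $w_1(\gamma_N(0))\le w_1(x_0)+o(1)$. On $\Gamma_S$, (5.2) gives
$$w_1(x)\ge(w_1+g)(x)\ge w_1(x_0)+\tfrac12|x-x_0|^2.$$
Thus $\gamma_N(0)\to x_0$.

(b) Testing (2.3) with $v\equiv n$ and using (5.4) and (5.6) gives $N^{-1}\|\lambda_N\|_{L^1}\to M$. By (a), there are $\varepsilon_N\to0$ such that the convex set
$$\mathcal B_N=\{\gamma\in H^1(0,T;\mathbb R^2):\|\gamma-x_0\|_\infty\le\varepsilon_N\}$$
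contains $\gamma_N$ and all globally optimal paths. For $\gamma\in\mathcal B_N$, consider the matrix function
$$W=\chi\nabla^2w_1(\gamma)+\theta_N\nabla^2w_2(\gamma)+N^{-1}\lambda_N\nabla^2g(\gamma).$$
It is bounded in $L^1$, and $\int_0^TW\to M\nabla^2(w_1+g)(x_0)\ge MI$, uniformly over $\mathcal B_N$.

Let $L$ be the Lagrangian with multiplier $\lambda_N$. We replace $v(t)$ by $v(0)$ in $\int W[v,v]$ and use $\|v-v(0)\|_\infty\le\sqrt T\|v'\|_{L^2}$. For large $N$, we obtain
$$
\begin{aligned}
N^{-1}D^2L(\gamma)[v,v]&\ge N\|v'\|_{L^2}^2+\tfrac M2|v(0)|^2-C\|v\|_\infty\|v'\|_{L^2}-CN^{-1}\|v\|^2_\infty\\
&\ge\tfrac N2\|v'\|_{L^2}^2+\tfrac M4|v(0)|^2.
\end{aligned}
$$
So $L$ is uniformly convex on $\mathcal B_N$, and $DL(\gamma_N)=0$. Every other feasible $\gamma\in\mathcal B_N$ therefore satisfies
$$\hat J_r(\gamma,3r)\ge L(\gamma)>L(\gamma_N)=\hat J_r(\gamma_N,3r).$$
Global minimizers exist and their paths lie in $\mathcal B_N$, so the claim follows. ∎

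## 6. Optimal trajectories with discontinuous acceleration

If $f$ has a jump, then $\int|f(t+\delta)-f(t)|^2dt\ge c\delta$ for small $\delta$, on any neighbourhood of the jump. In particular, $f$ is not in $H^{1/2}$ there.

**Theorem 6.1.** *Let the geometry, the physical constants, $T,r,\lambda_Q,\lambda_\Omega$ and $y_\Omega$ be as in Section 2.1, and let $y_B\in H^1(L^2(\Gamma_3))$.*

(a) *For every $y_0\in H^1(\Omega)$, there are $\lambda_\gamma,\beta_T>0$ and a non-empty open set of targets $y_Q\in C([0,T];H)$ for which the problem has a nondegenerate optimum such that $\bar\gamma''$ and $\bar\lambda$ jump at some time in $(r,2r)$. In particular, there are polynomial targets with $\bar\gamma\notin H^{5/2}$ and $\bar\lambda\notin H^{1/2}$.*

(b) *For every $0\le\sigma<1/2$, there is $y_0\in H^\sigma(\Omega)$ for which the same conclusion holds and, in addition, $\bar\lambda\notin L^\beta$ for all $\beta>4/(1-2\sigma)$. Hence $\bar\lambda\notin H^s$ for all $s>1/4+\sigma/2$.*

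*Proof.* *First step: the data.* We treat both cases with $y_0=y_0^\flat+[\psi,Y_0]$, where $y_0^\flat\in V$ and $\psi\in C_c^\infty(D)$ satisfies $n\cdot\nabla K\psi(x_0)<0$. In case (a), $Y_0=0$. In case (b),
$$Y_0=\sum_{j\ge1}j^{-2}Y_0^{\delta_j},\qquad\delta_j=2^{-j},$$
so that $y_0\in H^\sigma(\Omega)$ by (4.2). In both cases, $Y(0,\cdot)$ is non-negative and continuous on $(0,T]$.

Choose $r<t_0<t_1<t_2<2r$ and $q_*\in C^\infty([0,T])$ satisfying (5.1) on $[0,T]$, with $q_*=e^{\mu t}$ near $[0,r]$ and $q_*=0$ on $[t_2,T]$. Take $\chi\in C_c^\infty(r,2r)$ with $\int\chi=\int q_*>0$, and put $\theta=q_*-\chi$. This pair is admissible, and $\int\theta=0$.

Consider the data (5.3) with an arbitrary sequence of perturbations $\tilde y_Q$. By Proposition 5.2, for large $N$ there is a nondegenerate optimum $(\gamma_N,3r)$, and $\gamma_N\to x_0$ in $H^1$.

*Second step: the normal force.* By (3.3), (5.4) and Proposition 5.2(b),
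$$N^2\|\gamma_N'\|_\infty\le\|F\|_{L^1}+C\|\lambda_N\|_{L^1}\le CN.$$
So the curvature term in the function $q=q_N$ of Theorem 3.3 is continuous and uniformly bounded.

The sources $b_{\gamma_N}$ are bounded in $H^1(L^2(\Gamma))$. By linearity, Lemma 4.1, and Lemma 2.2(a) with $s=5/8$, the function
$$\tilde F-\frac{Y(0,\cdot)}{2\kappa}\nabla K\psi(\gamma_N)$$
is also continuous and uniformly bounded. With (5.2) and (5.4), we obtain
$$N^{-1}q_N=q_*+R_N+N^{-1}c_N\,Y(0,\cdot).\tag{6.1}$$
Here $R_N\to0$ in $C([0,T])$, and $c_N$ converges in $C([0,T])$ to a positive constant.

*Third step: conclusion.* For large $N$, Lemma 5.1 applies to the solution (3.4) divided by $N$. Thus $\lambda_N=q_N/|\nabla g(\gamma_N)|^2$ on $[0,t_*]$, with $q_N(t_*)>0$, and $\lambda_N=0$ immediately after $t_*$. The force is continuous at $t_*$, so $\gamma_N''$ jumps as well.

In case (b), (6.1) and (4.2) give $\lambda_N\ge cj^{-2}\delta_j^{s_\sigma-1/2}$ on $(0,\delta_j)$ for all large $j$. Hence
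$$\|\lambda_N\|_{L^\beta}\ge cj^{-2}\delta_j^{\,s_\sigma-1/2+1/\beta},$$
which is unbounded in $j$ if $\beta>4/(1-2\sigma)$.

The sequence of perturbations was arbitrary. So, for one sufficiently large $N$, the conclusions hold for all $\tilde y_Q$ in the unit ball. Finally, polynomials in $(x,t)$ are dense in $C([0,T];H)$. ∎

To obtain infinitely many jumps with a smooth target, we must deal with the nonlocal force. Each departure from the boundary changes the force at all times, and this change would overwhelm the much smaller departures that remain to be constructed. We cancel it at the times where it is smooth, and close the construction by a fixed point argument.

**Theorem 6.2.** *Let $\Omega=(-l,l)^2\times(-d,0)$, with top $\Gamma_1$ and bottom $\Gamma_3$. Let $\Gamma_S$ be the disc with centre $0$ and radius $l_S<l$, and let $y_0$, $y_B$ and $y_\Omega$ vanish. For every non-empty compact nowhere dense set $E\subset(r,2r)$, there are $\lambda_\gamma,\beta_T>0$ and $y_Q\in C^\infty(\bar\Omega\times[0,T])$ with the following properties. The problem has a nondegenerate optimum, and every point of $E$ is an accumulation point of times at which $\bar\gamma''$ and $\bar\lambda$ jump.*

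*In particular, $\bar\gamma$ is not of class $H^{5/2}$ near any point of $E$, and the measure of $E$ can be arbitrarily close to $r$.*

*Proof.* *First step: reduction to an axis.* Take $g(x)=(|x|^2-l_S^2)/(2l_S)$ and $x_0=(-l_S,0)$, so that $n=-\mathbf e_1$. By separation of variables, $\mathcal E\subset C^\infty(\bar\Omega)$. Replacing $\varphi_1,\varphi_2$ by their even parts in $x_2$ preserves (5.2), and then $\nabla w_i(x_0)=\mathbf e_1$. We take $\tilde y_Q=0$, so the target (5.3) is smooth for every admissible pair.

For a path $x_0+u\mathbf e_1$, the state and the adjoint state are even in $x_2$. So $F$ and $\tilde F$ are parallel to $\mathbf e_1$, and we write $\tilde F=\mathcal F(u)\mathbf e_1$. By Lemma 2.2(a) with $s=5/8$, the function $\mathcal F(u)$ is continuous, and
$$\|\mathcal F(u)\|_\infty\le C,\qquad\|\mathcal F(u)-\mathcal F(\tilde u)\|_\infty\le C\|u-\tilde u\|_{C^1}\tag{6.2}$$
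for $u,\tilde u$ in the unit ball of $C^1([0,T])$.

*Second step: the intervals.* Choose
$$r<r_1<r_2<r_3<r_4<t_0<t_1<t_2<2r,\qquad E\subset(r_2,r_3).$$
Since $E$ is closed and nowhere dense, we can choose inductively disjoint intervals $[c_k-4l_k,c_k+4l_k]\subset(r_2,r_3)\setminus E$, $k\ge1$, such that $l_k\to0$ and every point of $E$ is a cluster point of $(c_k)$. Put
$$I_k=[c_k-2l_k,c_k+2l_k],\quad J_k=[c_k-3l_k,c_k+3l_k],\quad I_0=[t_0,T],\quad J_0=[r_4,T].$$
Fix smooth cut-off functions with values in $[0,1]$ as follows. For $k\ge1$, $\zeta_k$ is supported in $J_k$ and equals $1$ near $I_k$. The function $\zeta$ has compact support in $(r,t_0)$ and equals $1$ on $[r_1,r_4]$.

Let $a_0=1$ and $0<a_k\le a_{k-1}/2$ be amplitudes, to be specified below. The set
$$\mathcal U=\Big\{U\in W^{2,\infty}(0,T):\ U\ge0,\ \ U=0\text{ outside }\bigcup_{k\ge0}I_k,\ \ |U''|\le a_k\text{ on }I_k\Big\}$$
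is convex and compact in $C^1([0,T])$. For $U\in\mathcal U$, the function $U\mathbf 1_{I_k}$ is of class $C^1$, with norm at most $Ca_k$. From now on, $N$ is so large that $U/N$ and the functions $u_k=N^{-1}U\mathbf 1_{I_0\cup\dots\cup I_k}$ lie in the unit ball of $C^1$.

*Third step: a smooth correction.* For $k\ge1$, put $\Delta_k=\mathcal F(u_k)-\mathcal F(u_{k-1})$. By (6.2), $\|\Delta_k\|_\infty\le Ca_k$ and $\mathcal F(U/N)=\mathcal F(u_0)+\sum_{k\ge1}\Delta_k$. Define
$$S_0=\zeta\,\mathcal F(u_0),\qquad S_k=\zeta\,(1-\zeta_1-\dots-\zeta_k)\,\Delta_k.$$
The cut-off factor in $S_k$ has compact support in $O_k=(r,t_0)\setminus(I_1\cup\dots\cup I_k)$. On $O_k$, the paths given by $u_k$ and $u_{k-1}$ both rest at $x_0$. The differences $\delta y,\delta p$ of their states and adjoint states are $O(a_k)$ in $L^2(V)$, and on $O_k$ they satisfy
$$\varrho\,\delta y'+A\delta y=0,\qquad-\varrho\,\delta p'+A\delta p=A_0\delta y+\tfrac{\lambda_Q}r\delta y,\qquad\Delta_k=\partial_1(K\delta p)(x_0).$$
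Two applications of Lemma 2.2(b) show that $S_k$ is smooth and that $\|S_k\|_{C^k}\le C_ka_k$. The constant $C_k$ depends on the intervals and the cut-off functions, but not on $U$, $N$ or the amplitudes. Likewise $S_0$ is smooth, because the path given by $u_0$ and its heat source are constant on $(r,t_0)$.

Fix an even function $\vartheta\in C^\infty(\mathbb R)$ with support $[-4,4]$ such that
$$|\vartheta|\le\tfrac12,\qquad\vartheta<0\text{ for }|t|<1,\qquad\vartheta>0\text{ for }1<|t|<4,\qquad\int_{-2}^1\vartheta>0.$$
Put $\vartheta_k(t)=\vartheta((t-c_k)/l_k)$. We now fix the amplitudes so that $a_k(C_k+\|\vartheta_k\|_{C^k})\le2^{-k}$ for $k\ge1$. Then
$$S(U)=\sum_{k\ge0}S_k\in C_c^\infty(r,t_0),\qquad\|S(U)\|_\infty\le C.$$
Moreover,
$$\mathcal F(U/N)-S(U)=\sum_{j\ge1}\zeta_j\sum_{k\ge j}\Delta_k\qquad\text{on }[r_1,r_4].\tag{6.3}$$

*Fourth step: the force.* Choose $q_\flat\in C^\infty([0,T])$ with $|q_\flat|\le1/2$ and the following properties:

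- it is a positive multiple of $e^{\mu t}$ near $[0,r]$;
- it is positive on $[0,r_2)\cup(r_3,t_1)$ and negative on $(t_1,t_2)$;
- it vanishes on $[r_2,r_3]\cup[t_2,T]$, and $\int_{t_0}^{t_2}q_\flat>0$.

The function $q_*=q_\flat+\sum_{k\ge1}a_k\vartheta_k$ is smooth and has positive integral. Take $\chi\in C_c^\infty(r,2r)$ with the same integral, and set
$$\theta_{N,U}=q_*-\chi-N^{-1}S(U).$$
The pair $(\chi,\theta_{N,U})$ is admissible. For the corresponding data (5.3) and the path $\gamma=x_0+N^{-1}U\mathbf e_1$, write $F=Nq_U\mathbf e_1$. By (5.4),
$$q_U-q_*=\chi\,(\partial_1w_1(\gamma)-1)+\theta_{N,U}\,(\partial_1w_2(\gamma)-1)+N^{-1}\big(\mathcal F(U/N)-S(U)\big).$$
The first two terms are bounded pointwise by $CU/N$. Using (6.3) and $\sum_{k\ge j}a_k\le2a_j$, we find, uniformly in $U\in\mathcal U$,
$$|q_U-q_*|\le\begin{cases}C/N&\text{on }[0,T],\\Ca_k/N&\text{on }J_k,\ k\ge0,\\0&\text{on }[r_1,r_4]\setminus\bigcup_{k\ge1}J_k.\end{cases}\tag{6.4}$$
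In particular, for large $N$ we have $q_U\ge0$ outside $\bigcup_{k\ge0}J_k$.

*Fifth step: the fixed point.* By (6.4), for $N$ large independently of $k$ and $U$, we have $\int_{J_k}q_U>0$ and $|q_U|\le a_k$ on $J_k$. Let $\Psi(U)$ be the solution of (3.1) with datum $q_U$ on each $J_k$, and zero elsewhere.

On $J_0$, Lemma 5.1 applies with the profile $q_\flat$. For $k\ge1$, we rescale $J_k$ to $[-3,3]$ and divide the datum by $a_k$. By (6.4), the lemma then applies with the single profile $\vartheta$, in both directions of time. Thus, for large $N$, the function $\Psi(U)$ vanishes outside $\bigcup I_k$, and its second derivative jumps inside every $I_k$. Since $|\Psi(U)''|\le|q_U|\le a_k$ on $I_k$, we have $\Psi(U)\in\mathcal U$.

By (6.2) and the uniform convergence of $\sum S_k$, the map $U\mapsto q_U$ is continuous from $\mathcal U$ into $C([0,T])$. Each local solution depends continuously on $q_U$ and has $C^1$ norm at most $Ca_k$. Hence $\Psi$ is continuous, and Schauder's theorem gives a fixed point $U_N$.

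With $q=q_{U_N}$ and $m=q\mathbf 1_{\{U_N=0\}}$, we have
$$U_N''=q-m,\qquad m\ge0,\qquad U_N'(0)=U_N'(T)=0.$$
For large $N$, the path $\gamma_N=x_0+N^{-1}U_N\mathbf e_1$ is feasible. Together with $\lambda_N=Nm$, it satisfies (2.3) for the smooth target associated with $(\chi,\theta_{N,U_N})$. The functions $\theta_{N,U_N}$ are uniformly bounded, their integrals are $O(1/N)$, and $\gamma_N\to x_0$ uniformly. By Proposition 5.2(b), $(\gamma_N,3r)$ is a nondegenerate optimum for large $N$. Its acceleration and its multiplier jump in every $I_k$, which proves the theorem. ∎

## 7. Appendix

Theorem 6.1 produces a jump with polynomial data, and Theorem 6.2 produces infinitely many with $C^\infty$ data. Suppose now that $g$ and all the data are real analytic. Can the jumps of an optimal acceleration still accumulate at a time other than $0$, $T$ and the endpoints of the two windows in (1.1)?

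Our construction does not decide this. The correction $S(U)$ relies on cut-off functions, and the smallness required in (6.4) is not stable under approximation of the target, because $a_k\to0$. A negative answer would seem to require a unique continuation property for the coupled system (2.1), (2.2), (3.3). We leave this question open.
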